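# Splitting algorithms with approximation: the cost of not knowing the mesh

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction. 2 Notation. 3 Refinement and coarsening. 4 Splitting method. 5 Accelerated splitting method. 6 Lower bound.

## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polytope, $X=H^1_0(\Omega)$, $H=L^2(\Omega;\mathbb R^{d+1})$ and $Dv=(\nabla v,v)$. For a maximal monotone operator $A$ on $H$ we study the problem

$$\sigma^*\in A(Du^*),\qquad \langle\sigma^*,Dv\rangle=0\quad\forall v\in X, \tag{1}$$

and assume that it has a solution $(u^*,\sigma^*)\in X\times H$.

The motivating case is the minimization of a convex energy $\int_\Omega\phi(x,Dv)$. There $A=\partial\phi$, and the resolvent of $A$ is evaluated point by point. Let $\Pi p$ denote the first $d$ components of $p$. If $\phi(x,\cdot)$ has an $L$-Lipschitz gradient and $\phi(x,p)-\frac\mu2|\Pi p|^2$ is convex, with $0<\mu\le L$, then

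$$2\langle\zeta-\zeta',p-p'\rangle\ge\mu\|\Pi(p-p')\|^2+L^{-1}\|\zeta-\zeta'\|^2\qquad\forall\,\zeta\in A(p),\ \zeta'\in A(p'). \tag{2}$$

This includes semi-linear equations with a monotone Lipschitz reaction term. We put $\kappa=L/\mu$.

On a fixed space, smooth strongly convex problems are solved in $O(\sqrt\kappa)\ln(1/\varepsilon)$ steps by Nesterov's method [2] or by splitting [3]. The note [1] asks for this count on adaptively generated spaces, together with a bound on the sum of their dimensions, which we call the *cost*. Its estimates remain of order $\kappa$. Our purpose is to determine the optimal cost for (1)–(2) in both $\varepsilon$ and $\kappa$.

With $t=\sqrt{\mu L}$ let

$$\|(v,\tau)\|_t^2=t\|Dv\|^2+t^{-1}\|\tau\|^2,\qquad |||(v,\tau)|||^2=\mu\|Dv\|^2+L^{-1}\|\tau\|^2 .$$

Suppose that $(u^*,\sigma^*)$ can be approximated in $\|\cdot\|_t$ with error $Mn^{-s}$ on suitable unknown meshes with $n$ refined elements. For $\kappa\ge4$ and sufficiently small $\varepsilon/M$, we prove that the optimal worst-case cost of reaching the error $\varepsilon$ in $|||\cdot|||$ by a deterministic method is, up to constants,

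$$\sqrt\kappa\,\Big(\frac M\varepsilon\Big)^{1/s}\times\begin{cases}1,&s<1/2,\\ \ln^2\kappa,&s=1/2,\\ \kappa^{\frac12-\frac1{4s}},&s>1/2.\end{cases} \tag{3}$$

If the suitable meshes are supplied in advance, the optimal cost is $\sqrt\kappa(M/\varepsilon)^{1/s}$ for every $s$. Thus **finding the meshes costs only a constant factor exactly when $s<1/2$**. Linear elements have generic rate $1/d$, so they fall in this range for $d\ge3$ and lose $\ln^2\kappa$ for $d=2$.

The upper bound (Theorem 2) is attained by an explicit finite element algorithm that needs $O(\sqrt\kappa)$ steps for each halving of its error bound. It rests on an estimate valid for every maximal monotone $A$, with constants independent of $A$ (Theorem 1). The lower bound (Theorem 3) covers methods that evaluate $A$ or any of its resolvents. Its hard operators are nonlocal and need not be gradients, and we do not claim it for the subclass of pointwise energies.

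Our setting differs from [1] in three ways. We use resolvents, our meshes are not nested, and approximability refers to the pair $(u^*,\sigma^*)$ instead of the energy. The two norms above differ by the factor $\kappa^{1/4}$. By Theorem 3 this factor cannot be removed, even when the meshes are known.

Adaptive methods of optimal order in $\varepsilon$ are known for strongly monotone Lipschitz problems, see [4, 5, 6, 7], with constants that depend on $\mu$ and $L$. For soft thresholding of a $\rho$-contraction, the error bound of [8, Lemma 4.1] has the factor $(1-\rho)^{-1}$. In sparse optimization, the methods of [9, 10] enlarge the support by a factor of order $\kappa$. For degenerate convex problems, plain convergence is shown in [11].

We combine the iteration of Chambolle and Pock [12], Binev's tree algorithm [13], and restarts from averages as in [14]. The main new tool is a coarsening step whose stability constant is one and whose loss is additive in the squared error (Lemma 4). That averaging projections can give leading constant one is known from statistics [15]. The threshold $1/2$ also occurs for greedy approximation [16].

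## 2 Notation

Constants $C,c>0$ depend only on $\Omega$, the mesh hierarchy, the polynomial degree, and on $s$ and $s_0$ where these occur. Dividing $A$ and $\sigma^*$ by $t$ divides all squared errors by $t$, so **we take $t=1$**. Under (2) this means

$$\mu=L^{-1}=\theta:=\kappa^{-1/2}.$$

Without (2), any scaling $t>0$ may be used.

Let $\mathcal T_0,\mathcal T_1,\dots$ be conforming, uniformly shape regular triangulations obtained by uniform refinement. A simplex $T\in\mathcal T_j$ has *level* $j$, diameter $\simeq2^{-j}$, and $2^d$ children. A *tree* is a finite, possibly empty, set of simplices that is closed under taking parents. The maximal simplices outside a tree form a mesh, possibly with hanging nodes.

For a tree $\Lambda$, let $\Lambda^+$ consist of all simplices touching a member of $\Lambda$ of the same level, together with their children. It is a tree, and $\#\Lambda^+\le C\#\Lambda$.

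Fix a degree $q\ge1$. Let $H(\Lambda)$ be the space of fields that are polynomials of degree at most $q$ on every simplex outside $\Lambda$ and vanish on the simplices of $\mathcal T_0\setminus\Lambda$. Its dimension is $\simeq\#\Lambda$. With $X(\Lambda)=\{v\in X\mid Dv\in H(\Lambda)\}$, define for real $n\ge0$

$$E(n):=\min\big\{\|(u^*-v,\sigma^*-\tau)\|_1\ \big|\ \#\Lambda\le n,\ v\in X(\Lambda),\ \tau\in H(\Lambda)\big\}.$$

The approximability hypothesis is

$$E(n)\le M\max\{1,n\}^{-s}\qquad\forall n\ge0. \tag{H}$$

Let $V_j\subset X$ be the Lagrange space of degree $q$ on $\mathcal T_j$. We use the multilevel norm equivalence [17]: for $v\in X$,

$$\|Dv\|^2\simeq\inf_{v=\sum v_j,\ v_j\in V_j}\sum_j4^j\|v_j\|^2_{L^2}\simeq\|v\|_{L^2}^2+\sum_j4^j\operatorname{dist}_{L^2}(v,V_j)^2. \tag{4}$$

Let $(\varphi_\lambda)$ be the nodal basis functions of all the $V_j$, those of $V_j$ being multiplied by $c_02^{j(d/2-1)}$. Attach each of them to one simplex of its level that contains its node. Let $\ell$ be the space of square summable coefficient sequences, and put $Sc=\sum c_\lambda\varphi_\lambda$ and $B=DS$. By (4) we can fix $c_0$ such that $\|B\|^2\le1/2$.

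Define $I_jv\in V_j$ by evaluating, at each interior node, the polynomial $L^2$-projection of $v$ on the attached simplex. The $I_j$ are uniformly $L^2$-bounded projectors. Let $Qv\in\ell$ collect the coefficients of the functions $(I_j-I_{j-1})v\in V_j$, with $I_{-1}=0$. By (4),

$$SQv=v,\qquad\|Qv\|\le C\|Dv\|. \tag{5}$$

We put $Z=\ell\times H$, $c^*=Qu^*$ and $z^*=(c^*,\sigma^*)$. Then $Bc^*=Du^*$ and $B^*\sigma^*=0$.

Each of the spaces $\ell,H,Z$ is an orthogonal sum of blocks indexed by the simplices. The block $\ell_T$ holds the coefficients attached to $T$. The block $H_T$ holds the fields supported in $T$ that are polynomial on its children and, if $T$ has positive level, orthogonal to the polynomials on $T$. Finally $Z_T=\ell_T\times H_T$.

We write $y_T$ for the components of $y$, and $P_\Lambda$ for the projector on the blocks in $\Lambda$. For a tree its range is $H(\Lambda)$ in $H$, and is denoted $\ell(\Lambda)$ and $Z(\Lambda)$ in the other two spaces.

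**Lemma 1.** *We have $B\ell(\Lambda)\subset H(\Lambda^+)$ and $QX(\Lambda)\subset\ell(\Lambda^+)$. If $\Lambda$ attains $E(n)$, then $\Gamma(n):=\Lambda^+$ satisfies*

$$\#\Gamma(n)\le Cn,\qquad\|(I-P_{\Gamma(n)})z^*\|+\|(I-P_{\Gamma(n)})Du^*\|\le CE(n). \tag{6}$$

*Proof.* A basis function attached to $T\in\Lambda$ is supported on simplices of the same level that touch $T$. They and their ancestors lie in $\Lambda^+$, which gives the first inclusion.

Let $v\in X(\Lambda)$, and let $T\notin\Lambda^+$ have level $j$. If $j=0$, then $v=0$ on $T$. Otherwise $v$ is polynomial on all simplices of level $j-1$ touching the parent of $T$, so $I_jv=v=I_{j-1}v$ at the nodes attached to $T$. In both cases $(Qv)_T=0$. Now (6) follows from (5). □

## 3 Refinement and coarsening

We call a vector $a$ **$(\rho,n)$-flat** if

$$\|a\|\le\rho\qquad\text{and}\qquad\|P_\Gamma a\|^2\le\rho^2\,\#\Gamma/n\quad\text{for all trees }\Gamma.$$

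The truncation errors within our iteration will be flat. Their effect on a vector $w$ is measured by the seminorm

$$|w|_{\Lambda,N}:=\sup\{\langle a,w\rangle\mid a\text{ is }(1,N)\text{-flat},\ P_\Lambda a=0\}\le\|(I-P_\Lambda)w\|. \tag{7}$$

The first routine is the greedy algorithm of [13]. Given $y$ and a tree $\Lambda$, put for $T\notin\Lambda$

$$y[T]:=\sum_{T'\subset T}\|y_{T'}\|^2,\qquad\pi(T):=\sum_{T'\supset T,\ T'\notin\Lambda}\frac1{y[T']}\in(0,\infty].$$

Both sums include $T'=T$. For $y\in H$ and $T$ of positive level, $y[T]$ is the squared error of best polynomial approximation on $T$.

The routine $\mathbf{TREE}(y,\Lambda,n)$ starts from $\Lambda$ and adds $n$ simplices. Each time it chooses, among the maximal simplices outside the current tree, one with smallest $\pi$. The counting in the next proof follows [13].

**Lemma 2.** *Let $\Lambda'=\mathbf{TREE}(y,\Lambda,n)$. Then $(I-P_{\Lambda'})y$ is $(\|(I-P_\Lambda)y\|,n)$-flat. If $\Lambda=\emptyset$, then*

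$$\|(I-P_{\Lambda'})y\|^2\le2\|(I-P_\Gamma)y\|^2\qquad\text{for all trees with }\#\Gamma\le n/2. \tag{8}$$

*Proof.* Let $1/\delta$ be the last selected value of $\pi$. Since $\pi$ increases along branches, $\pi\le1/\delta$ on $\Lambda'\setminus\Lambda$ and $\pi\ge1/\delta$ outside $\Lambda'$. If $\delta=0$, then $y=P_{\Lambda'}y$ and there is nothing to prove.

Otherwise let $\Gamma$ be a tree. Omitting terms with $y_T=0$ and exchanging sums, we get

$$\|P_{\Gamma\setminus\Lambda'}y\|^2\le\delta\sum_{T\in\Gamma\setminus\Lambda'}\pi(T)\|y_T\|^2\le\delta\,\#\Gamma.$$

In the same way,

$$\#\big(\Lambda'\setminus(\Lambda\cup\Gamma)\big)=\sum_{T'\in\Lambda'\setminus(\Lambda\cup\Gamma)}\ \sum_{T\subset T'}\frac{\|y_T\|^2}{y[T']}\le\delta^{-1}\|(I-P_{\Lambda\cup\Gamma})y\|^2 .$$

The second inequality with $\Gamma=\emptyset$ gives $\delta n\le\|(I-P_\Lambda)y\|^2$, and the first then gives flatness. If $\Lambda=\emptyset$ and $\#\Gamma\le n/2$, they give $\|P_{\Gamma\setminus\Lambda'}y\|^2\le\delta n/2\le\|(I-P_\Gamma)y\|^2$, which implies (8). □

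The second routine refines according to the usual residual indicators.

**Lemma 3.** *For $\tau\in H(\Lambda)$ and $N\ge1$ one can construct a tree $\Lambda'=\mathbf{REF}(\tau,\Lambda,N)\supset\Lambda$ with $\#\Lambda'\le C(\#\Lambda+N)$ such that, for $b=P_{\Lambda'}B^*\tau$, the vector $B^*\tau-b$ is $(C\|b\|,N)$-flat.*

*Proof.* Let $r=B^*\tau$, and let $\mathcal P$ be the set of maximal simplices outside $\Lambda^+$. For $T\in\mathcal P$ of level $j$, let $\omega_T$ be the patch of simplices of level $j$ touching $T$. On each of them $\tau$ is a polynomial. For $v\in X$ supported in $\omega_T$, integration by parts gives

$$\langle\tau,Dv\rangle=\int_{\omega_T}\rho_0v+\sum_F\int_F\rho_Fv,$$

with piecewise polynomial element residual $\rho_0$ and polynomial jumps $\rho_F$ on the inner faces of the patch. Put

$$\eta_T^2=4^{-j}\|\rho_0\|^2_{\omega_T}+2^{-j}\sum_F\|\rho_F\|_F^2,\qquad\eta^2=\sum_{T\in\mathcal P}\eta_T^2 .$$

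Inverse estimates give $\|\rho_0\|_\infty\le C2^{j(d/2+1)}\eta_T$ and $\|\rho_F\|_\infty\le C2^{jd/2}\eta_T$.

A basis function attached to a simplex $T'\subset T$ of level $j+i$ is supported in $\omega_T$. The element residual contributes at most $C2^{-i(d/2+1)}\eta_T$ to $r_\lambda$. The jumps contribute at most $C2^{-id/2}\eta_T$, and only for $C2^{i(d-1)}$ indices of this level. Hence

$$\|r_{T'}\|^2\le C2^{-id}\eta_T^2,\qquad\sum_{T'\subset T}\|r_{T'}\|^2\le C\eta_T^2. \tag{9}$$

The bubble function construction [18] gives $w\in X$, supported in $\omega_T$ and piecewise polynomial of bounded degree on $\mathcal T_j$, with

$$\langle\tau,Dw\rangle\ge c\eta_T^2,\qquad\|w\|_\infty\le C2^{j(d/2-1)}\eta_T.$$

Its Lagrange interpolant $w_m\in V_{j+m}$ is supported in $\omega_T$, and $\|w-w_m\|_\infty\le C2^{-m}\|w\|_\infty$. Thus $|\langle\tau,D(w-w_m)\rangle|\le C2^{-m}\eta_T^2$. We fix $m$ so large that $\langle\tau,Dw_m\rangle\ge c\eta_T^2/2$. Expanding $w_m$ in the nodal basis yields

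$$\eta_T^2\le C\sum_{T'\in\mathcal T_{j+m},\ T'\subset\omega_T}\|r_{T'}\|^2. \tag{10}$$

Let $\Lambda'$ be the smallest tree that contains $\Lambda^+$ and, for every $T\in\mathcal P$:

- the simplices occurring in (10);
- if $\eta>0$, all $T'\subset T$ of level $j+i$ with $2^{id}\le N\eta_T^2/\eta^2$.

The simplices forming $\omega_T$ belong to $\Lambda^{++}\cup\mathcal T_0$, so $\#\Lambda'\le C(\#\Lambda+N)$. Each $T'$ occurs in (10) for boundedly many $T$, so $\eta\le C\|b\|$. By (9), $\|r-b\|\le C\eta$ and $\|r_{T'}\|^2\le C\eta^2/N$ for all $T'\notin\Lambda'$. This implies flatness. □

The third routine coarsens. For $N=2^m$ let $\Gamma_0=\Lambda$ and $\Gamma_j=\mathbf{TREE}(y,\Gamma_{j-1},2^j)$ for $1\le j\le m$. We define

$$\mathbf{COARSE}(y,\Lambda,N):=(\tilde y,\Gamma_m),\qquad\tilde y=\sum_{j=0}^m\alpha_jP_{\Gamma_j}y,\qquad\alpha_j=\frac{4^j}{\sum_{i=0}^m4^i}.$$

The vector $\tilde y$ is supported in $\Gamma_m\supset\Lambda$, and $\#\Gamma_m\le\#\Lambda+2N$.

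**Lemma 4.** *For all $y$ and $w$,*

$$\|\tilde y-w\|^2\le\|y-w\|^2+10\,|w|^2_{\Lambda,N}. \tag{11}$$

*Proof.* Let $a_j=(I-P_{\Gamma_j})y$ and $a_{-1}=a_0$. Convexity and $\langle a_j,y\rangle=\|a_j\|^2$ give

$$\|\tilde y-w\|^2\le\|y-w\|^2+\sum_j\alpha_j\big(2\langle a_j,w\rangle-\|a_j\|^2\big).$$

The vector $a_j$ is $(\|a_{j-1}\|,2^j)$-flat, by Lemma 2 for $j\ge1$ and trivially for $j=0$. It is therefore $(2^{(m-j)/2}\|a_{j-1}\|,N)$-flat. Since $P_\Lambda a_j=0$,

$$2\langle a_j,w\rangle\le\tfrac15\|a_{j-1}\|^2+5\cdot2^{m-j}|w|^2_{\Lambda,N}.$$

It remains to use $\sum\alpha_j\|a_{j-1}\|^2\le5\sum\alpha_j\|a_j\|^2$ and $\sum\alpha_j2^{m-j}\le2$. □

**Remark 1.** Inequality (11) has no factor in front of $\|y-w\|^2$ and no mixed term. We can therefore coarsen after every step of an iteration that contracts slowly or not at all.

## 4 Splitting method

> **Algorithm 1: Adaptive splitting**
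>
> Inputs: a tree $\Lambda_0$, $z_0=(c_0,\sigma_0)\in Z(\Lambda_0)$, a power of two $N$, an integer $K\ge1$. For $k=0,\dots,K-1$, with $z_k=(c_k,\sigma_k)$ and $u_k=Sc_k$:
>
> (1) Solve $\zeta_k\in A(p_k)$, $\ p_k+\zeta_k=Du_k+\sigma_k$.
>
> (2) $\Lambda'=\mathbf{TREE}(\zeta_k,\Lambda_k^+,N)$, $\ \tau=P_{\Lambda'}\zeta_k$.
>
> (3) $\Lambda''=\mathbf{REF}(\tau,\Lambda',N)$, $\ b=P_{\Lambda''}B^*\tau$.
>
> (4) $(z_{k+1},\Lambda_{k+1})=\mathbf{COARSE}\big((c_k-b,\ \tau-Bb),\Lambda_0,N\big)$.

Step (1) has a unique solution by Minty's theorem [19]. Without truncations, this is the method of [12] in other variables.

All trees have at most $C(\#\Lambda_0+N)$ elements, and we take the size of the largest one as the cost of a step. No global linear system is solved. If $A$ acts pointwise, step (2) needs $O(\#\Lambda_0+N)$ integrals over single simplices, which we suppose to be exact.

With $\|\zeta\|_*=\sup_{v\ne0}\langle\zeta,Dv\rangle/\|Dv\|$, we measure the error by

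$$e_k:=\Delta_k+\|Du_k-p_k\|^2+\|\zeta_k\|_*^2,\qquad\Delta_k:=\langle\zeta_k-\sigma^*,p_k-Du^*\rangle\ge0.$$

Here $\Delta_k$ is the natural distance associated with $A$, and the other terms are the defects in the two relations of (1). We also put

$$R_k:=\|z_k-z^*\|,\qquad\beta:=|z^*|_{\Lambda_0,N}+|Du^*|_{\Lambda_0^+,N}.$$

**Lemma 5.** *The iterates of Algorithm 1 satisfy*

$$R_{k+1}^2+c\,e_k\le R_k^2+C\beta^2. \tag{12}$$

*Proof.* Let

$$h=Du_k-p_k=\zeta_k-\sigma_k,\qquad a=\zeta_k-\tau,\qquad a'=B^*\tau-b,\qquad y=(c_k-b,\tau-Bb).$$

From $B^*\sigma^*=0$, $\langle b,B^*\tau\rangle=\|b\|^2$ and $\langle a,\zeta_k\rangle=\|a\|^2$ we obtain

$$\begin{aligned}
\|c_k-b-c^*\|^2&=\|c_k-c^*\|^2-2\langle b,c_k-c^*\rangle+\|b\|^2,\\
\|\tau-Bb-\sigma^*\|^2&=\|\tau-\sigma^*\|^2-2\|b\|^2+\|Bb\|^2,\\
\|\tau-\sigma^*\|^2&=\|\zeta_k-\sigma^*\|^2-\|a\|^2+2\langle a,\sigma^*\rangle,\\
\|\zeta_k-\sigma^*\|^2&=\|\sigma_k-\sigma^*\|^2-\|h\|^2+2\langle h,\zeta_k-\sigma^*\rangle.
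\end{aligned}$$

We have $a\perp Bc_k$ by Lemma 1, and $a'\perp c_k$. Since $h=B(c_k-c^*)-(p_k-Du^*)$, it follows that

$$\langle h,\zeta_k-\sigma^*\rangle=\langle b,c_k-c^*\rangle-\langle a',c^*\rangle-\langle a,Du^*\rangle-\Delta_k .$$

Combining these identities with $\|B\|^2\le1/2$ gives

$$\|y-z^*\|^2\le R_k^2-2\Delta_k-\|h\|^2-\tfrac12\|b\|^2+2\langle a,\sigma^*-Du^*\rangle-2\langle a',c^*\rangle .$$

Because $(I-P_{\Lambda_k^+})\zeta_k=(I-P_{\Lambda_k^+})h$, Lemma 2 shows that $a$ is $(\|h\|,N)$-flat. By Lemma 3, $a'$ is $(C\|b\|,N)$-flat. Both vanish on the blocks of $\Lambda_0^+$. The last two terms are therefore at most

$$C(\|h\|+\|b\|)\beta\le\tfrac12\|h\|^2+\tfrac14\|b\|^2+C\beta^2 .$$

Lemma 4 gives $R_{k+1}^2\le\|y-z^*\|^2+10\beta^2$. Finally, by (5),

$$\|\zeta_k\|_*\le\|a\|+C\|B^*\tau\|\le\|h\|+C\|b\|,$$

and (12) follows. □

**Theorem 1.** *Let $A$ be maximal monotone and let $(u^*,\sigma^*)$ be any solution of (1). Then*

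$$\frac1K\sum_{k<K}e_k\le C\,\frac{R_0^2}K+C\Big(\sum_{1\le2^j\le K}2^{-j/2}E(2^{-j}N)\Big)^2, \tag{13}$$

*with $C$ independent of $A$.*

**Remark 2.** Take $z_0=0$, $\Lambda_0=\emptyset$ and $K=N$, and suppose (H) with $s<1/2$. The right-hand side of (13) is then at most $CM^2N^{-2s}$, and all meshes have $O(N)$ elements. This needs neither (2) nor a potential, and there is no data oscillation term.

*Proof.* Summing (12) gives

$$\frac1K\sum_{k<K}e_k\le C\Big(\frac{R_0^2}K+\beta^2\Big). \tag{14}$$

Let $J=\lfloor\log_2K\rfloor$ and $\Gamma_j=\Gamma(2^{-j}N)$. Every simplex outside $\Lambda_0$ lies outside $\Gamma_0$, or in $\Gamma_j\setminus\Gamma_{j+1}$ for some $j<J$, or in $\Gamma_J\setminus\Lambda_0$.

Let $a$ be $(1,N)$-flat with $P_{\Lambda_0}a=0$. Then $\|P_{\Gamma_j}a\|\le C2^{-j/2}$. We apply the Cauchy–Schwarz inequality to $\sum_T\|a_T\|\|z_T^*\|$ on each of the above sets. With (6) this gives

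$$\langle a,z^*\rangle\le CE(N)+C\sum_{j<J}2^{-j/2}E(2^{-j-1}N)+C2^{-J/2}\|(I-P_{\Lambda_0})z^*\|.$$

The last norm is at most $R_0$, and $2^{-J}\le2/K$. The same argument applies to $Du^*$, since $\|(I-P_{\Lambda_0^+})Du^*\|\le\|D(u^*-u_0)\|\le R_0$. Inserting the resulting bound for $\beta$ in (14) proves (13). □

## 5 Accelerated splitting method

> **Algorithm 2: Restarted adaptive splitting**
>
> Inputs: $\kappa$, $C_1\ge1$. Set $K=\lceil C_1\sqrt\kappa\rceil$, $z^0=0$, $\Lambda^0=\emptyset$. For $i=0,1,\dots$:
>
> (1) Run Algorithm 1 from $(\Lambda^i,z^i)$ with $N=2^i$ for $K$ steps.
>
> (2) Let $\bar u,\bar\sigma$ be the means of $u_k,\sigma_k$ over $k<K$, and $y=(Q\bar u,\bar\sigma)$.
>
> (3) $\Lambda^{i+1}=\mathbf{TREE}(y,\emptyset,2^i)$, $\ z^{i+1}=P_{\Lambda^{i+1}}y$.

By Lemma 1, $y$ is supported in a tree of size at most $CK2^i$. Stage $i$, including steps (2) and (3), thus costs at most $CK2^i$. We write $z^i=(c^i,\sigma^i)$ and $u^i=Sc^i$, and put

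$$\gamma:=\sum_{1\le2^j\le\sqrt\kappa}2^{j(s-1/2)} .$$

For $\kappa\ge4$, the number $\gamma^{1/s}$ is equivalent to the last factor in (3).

**Theorem 2.** *Let $s_0>0$, and let $C_1$ be sufficiently large, depending only on $\Omega$, the mesh hierarchy, $q$ and $s_0$. Suppose (2), and (H) with $0<s\le s_0$. Then*

$$|||(u^i-u^*,\sigma^i-\sigma^*)|||\le C\gamma M2^{-is}\qquad\forall i\ge0. \tag{15}$$

*An error $\varepsilon\le M$ is reached in at most $C\sqrt\kappa\ln(2\gamma M/\varepsilon)$ steps, at cost at most*

$$C\sqrt\kappa\,(\gamma M/\varepsilon)^{1/s}.$$

*If trees realizing the bounds in (H) are supplied, a variant of the algorithm satisfies all these estimates with $\gamma$ replaced by $1$.*

**Remark 3.** The algorithm uses $\mu$, $L$ and $s_0$, but neither $s$ nor $M$.

*Proof.* Consider stage $i$, and let $\rho_i=\|z^i-z^*\|$. By (2), Poincaré's inequality, $\theta\le1$ and $Du_k-p_k=\zeta_k-\sigma_k$, we have

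$$\theta\big(\|D(u_k-u^*)\|^2+\|\sigma_k-\sigma^*\|^2\big)\le Ce_k .$$

Convexity and (5) give

$$\theta\|y-z^*\|^2\le \frac CK\sum_{k<K}e_k.$$

We apply (8) with $\Gamma=\Gamma(c2^i)$, where $c$ is so small that $\#\Gamma\le2^{i-1}$. With (6) this gives

$$\rho_{i+1}\le C\|y-z^*\|+CE(c2^i).$$

By (H), the sum in (13) is at most $C'\gamma M2^{-is}$, where primed constants may depend on $C_1$. Hence

$$\theta\rho_{i+1}^2\le\frac{C}{C_1}\,\theta\rho_i^2+C'\gamma^2M^24^{-is},$$

with $C$ independent of $C_1$ and $s$.

Choose $C_1\ge2C4^{s_0}$. Since $\rho_0\le CM$, induction gives $\theta\rho_i^2\le C'\gamma^2M^24^{-is}$. The square of the left-hand side of (15) is at most $\theta\rho_i^2$, which proves (15). The first $i$ stages take $Ki$ steps and cost at most $CK2^i$, which gives the two counts.

Suppose finally that trees $\Lambda(n)$ realizing (H) are supplied. We start stage $i$ from the tree $\Lambda^i\cup\Lambda(2^i)^+$. By (7), Lemma 1 and (5), $\beta\le CM2^{-is}$. We then use (14) in place of (13). □

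## 6 Lower bound

A *method* is a deterministic procedure that knows $\mu,L,s,M,\varepsilon$ and learns about $A$ through queries. In a query it chooses a tree $\Lambda$, a field $g\in H(\Lambda)$ and $\alpha\in(0,1]$. It pays $\max\{1,\#\Lambda\}$ and receives the exact solution of

$$\zeta\in A(p),\qquad\alpha p+(1-\alpha)\zeta=g .$$

For $\alpha=1$ this evaluates $A$, and the other values give its resolvents. All further computation is free, and the output may be any element of $X\times H$. Algorithm 2 is a method with $\alpha=1/2$.

**Theorem 3.** *Let $s>0$ and $\kappa\ge4$, and let $\varepsilon/M$ be sufficiently small, depending on $\kappa$, $s$ and the discretization. Suppose that a method reaches the error $\varepsilon$ in $|||\cdot|||$ for all problems (1) satisfying (2) and (H). Then on one of them it pays at least*

$$c\sqrt\kappa\,(\gamma M/\varepsilon)^{1/s}.$$

*If trees realizing (H) are supplied to the method, the bound holds with $\gamma$ replaced by $1$.*

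**Remark 4.** The proof uses a resisting oracle in the sense of [20]. The method can advance only by querying near a vector with $N$ nonzero coordinates, and it has to advance about $\sqrt\kappa$ times. We repeatedly use Kirszbraun's theorem [21]: a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

*Proof.* **Step 1: reduction to a fixed point problem.** For each simplex $T$ of level $j$, choose $0\ne\psi_T\in V_{j+m'}$, supported in $T$ and orthogonal to the polynomials of degree at most $q$. A dimension count shows that a fixed $m'$ suffices.

The field $\chi_T=(\psi_T,0,\dots,0,\partial_1\psi_T)$ is orthogonal to $DX$. For non-overlapping simplices, the fields

$$f_T^\pm=\frac1{\sqrt2}\Big(\frac{D\psi_T}{\|D\psi_T\|}\pm\frac{\chi_T}{\|\chi_T\|}\Big)$$

are therefore orthonormal. They are orthogonal to $H(\Lambda)$ whenever $T\notin\Lambda$.

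Fix two simplices of $\mathcal T_1$ and let $N=2^{2dl}$. Let $U$ be spanned by the $f_T^+$ for the $\sqrt N$ descendants of the first simplex at depth $l$. Let $W$ be spanned by the $f_T^+$ for the $N$ descendants of the second at depth $2l$. We group the latter into $\sqrt N$ *clusters* according to their ancestors at depth $l$.

Let $P$ be the orthogonal projector on $U\oplus W$, and let $R$ be the linear isometry $f_T^+\mapsto f_T^-$. Put $\nu^2=(1-\theta)/(1+\theta)$. For a $\nu$-Lipschitz map $G$ of $U\oplus W$ into itself, define $A$ by

$$\zeta\in A(p)\iff p-\zeta=RG\big(P(p+\zeta)\big).$$

Expanding the Lipschitz inequality gives (2), even with $\Pi$ omitted. Since $I+A$ is onto, $A$ is maximal monotone. If $w^*$ is the fixed point of $G$, the solution of (1) is

$$Du^*=\tfrac12(w^*+Rw^*),\qquad\sigma^*=\tfrac12(w^*-Rw^*).$$

The map $w^*\mapsto(u^*,\sigma^*)$ is a linear isometry for $\|\cdot\|_1$.

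In a query we have $P(p-\zeta)=0$, and hence $P(p+\zeta)=2Pg$. The answer is thus determined by $g$, $\alpha$ and the value of $G$ at $(x,y):=2Pg\in U\times W$. Moreover $y$ has at most $\#\Lambda$ nonzero coordinates.

**Step 2: admissible solutions.** Let $K=\lfloor\sqrt\kappa\rfloor$. Let $J\ge0$ be the largest integer with $2^J\le\sqrt\kappa/1000$, and $J=0$ if there is none. Put

$$\gamma'=\sum_{j=0}^J2^{j(s-1/2)}\simeq\gamma,\qquad a=c_1\gamma'MN^{-s}.$$

Let $\bar y\in W$ have equal positive coordinates and norm $2a$. For $0\le j\le J$, let $y^{(j)}$ be $2^j$ times the restriction of $\bar y$ to some $2^{-j}\sqrt N$ clusters. We consider

$$w^*=(x^*,y^*),\qquad\|x^*\|\le2Ka,\qquad y^*=\frac1{\gamma'}\sum_{j=0}^J2^{j(s-1/2)}y^{(j)}. \tag{16}$$

We claim that all these solutions satisfy (H) if $c_1$ is small, independently of $\kappa$, and $N$ is large. The $j$-th term of $y^*$ has norm $2c_1M(2^{-j}N)^{-s}$ and is represented on a tree of size $C2^{-j}N$. The component $x^*$ is represented on a tree of size $C\sqrt N$.

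For $n\ge C\sqrt N$, keep $x^*$ and the terms with $2^{-j}N\le cn$. This uses at most $n$ simplices, and a geometric sum bounds the error by $Cc_1Mn^{-s}$. For $n<C\sqrt N$, use the empty tree. Its error $\|w^*\|\le C(\kappa)MN^{-s}$ is below the bound in (H) for large $N$. This proves the claim.

From now on we measure lengths in $U\oplus W$ in units of $a$. If $J=0$, then $y^*=\bar y$. Otherwise $\langle y^*,\bar y\rangle=\|\bar y\|^2$ gives $\|y^*-\bar y\|^2\le\|y^*\|^2\le4\cdot2^J$. In both cases

$$\|y^*-\bar y\|^2\le\rho^2:=\frac1{250\,\theta}. \tag{17}$$

Let $\delta=10^{-4}/K$. For large $N$ the following two statements hold.

- **(O1)** Given at most $2KN$ vectors $h\in U$ of norm at most $4K$, there is a unit vector $v\in U$ with $|\langle v,h\rangle|\le\delta$ for all of them.
- **(O2)** Given at most $KN$ vectors $h\in W$, the clusters can be chosen such that $|\langle y^*-\bar y,h\rangle|\le\delta\|h\|$ for all of them.

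For (O1), give $v$ coordinates of equal size with independent random signs. For (O2), split the clusters into groups of $2^j$ and select one from each group, uniformly and independently. Then $y^{(j)}$ has mean $\bar y$. A group contributes at most $2^{j+1}N^{-1/4}$ times the norm of $h$ on that group to $\langle y^{(j)},h\rangle$. In both cases Hoeffding's inequality bounds each failure probability by $2\exp(-c(\kappa)\sqrt N)$, and a union bound applies.

**Step 3: the answers.** We run the method until it stops or its next query would bring the cost above $KN/2$. Call a query *large* if $\#\Lambda>N/2$, and *small* otherwise. There are at most $KN/2$ queries, and fewer than $K$ large ones.

For the query point $(x_i,y_i)$, let $\hat x_i$ be the projection of $x_i$ on the ball of radius $2K$ about $0$. Put

$$\xi_i=\max\{0,\,1-\|y_i-\bar y\|\}.$$

For a small query, at least half of the coordinates of $y_i$ vanish, so $\|y_i-\bar y\|\ge\sqrt2$ and $\xi_i=0$.

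We answer $G(x_i,y_i)=(x_i',\bar y)$. After $k$ large queries we maintain a point $m_k\in U$ with $\|m_k\|\le k$ such that, for all queries made so far,

$$\text{the map }(\hat x_i,\xi_i)\mapsto x_i'\text{ is }\nu\text{-Lipschitz}, \tag{18}$$

$$\|x_i'-m_k\|^2+s_k\le\nu^2\big(\|\hat x_i-m_k\|^2+(1-\xi_i)^2\big). \tag{19}$$

Here $m_0=0$, $s_0=\nu^2$ and $s_{k+1}=\nu^2(s_k-4\delta)$. Since $\theta\le1/2$, we have $\nu^{2(K+1)}\ge1/27$, and so $1/30\le s_k\le\nu^2$ for $k\le K$. The vectors $\hat x_i-m_k$ and, by (19), $x_i'-m_k$ have norm at most $4K$.

*A small query* $(\hat x,0)$. Consider the map into $U\times\mathbb R$ given by

$$(\hat x_i,\xi_i)\mapsto(x_i',0),\qquad(m_k,\pm1)\mapsto(m_k,\pm\sqrt{s_k}).$$

It is $\nu$-Lipschitz by (18), (19), $\xi_i\ge0$ and $s_k\le\nu^2$. Extend it, and let $(x',\omega)$ be its value at $(\hat x,0)$. We answer $x'$, which preserves (18). For both signs,

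$$\|x'-m_k\|^2+(\omega\mp\sqrt{s_k})^2\le\nu^2\big(\|\hat x-m_k\|^2+1\big).$$

For one sign $(\omega\mp\sqrt{s_k})^2\ge s_k$, so (19) holds with the same $m_k$ and $s_k$.

*A large query* $(\hat x,\xi)$. Apply (O1) to $\hat x-m_k$ and to all the earlier vectors $\hat x_i-m_k$ and $x_i'-m_k$. Put

$$m_{k+1}=m_k+\sqrt{s_k-2\delta}\;v .$$

By (19), all earlier queries satisfy

$$\|x_i'-m_{k+1}\|^2\le\nu^2\big(\|\hat x_i-m_k\|^2+(1-\xi_i)^2\big). \tag{20}$$

The map in (18) thus remains $\nu$-Lipschitz if we add $(m_k,1)\mapsto m_{k+1}$. Extend it, and answer with its value at $(\hat x,\xi)$. Then (18) and (20) also hold for the new query. For all queries, including the new one,

$$\|\hat x_i-m_{k+1}\|^2\ge\|\hat x_i-m_k\|^2+s_k-4\delta .$$

Together with (20) this gives (19) for $k+1$.

**Step 4: two problems with the same answers.** Let $m$ be the final point $m_k$. Choose $v$ by (O1) for all $\hat x_i-m$ and $x_i'-m$. Choose $y^*$ by (O2) for all $y_i-\bar y$. Let $x^*=m\pm\rho v$, with either sign.

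Then $\|x^*\|\le2K$, and so $\|x_i-x^*\|\ge\|\hat x_i-x^*\|$. Using $1-\xi_i=\min\{1,\|y_i-\bar y\|\}$, we get

$$\begin{aligned}
\|x_i-x^*\|^2&\ge\|\hat x_i-m\|^2+\rho^2-2\rho\delta,\\
\|x_i'-x^*\|^2&\le\|x_i'-m\|^2+\rho^2+2\rho\delta,\\
\|y_i-y^*\|^2&\ge(1-\xi_i)^2+\|y^*-\bar y\|^2-2\delta .
\end{aligned}$$

With (17), (19), $1-\nu^2\le2\theta$ and $\rho\le K$, it follows that

$$\nu^2\|(x_i,y_i)-w^*\|^2-\|(x_i',\bar y)-w^*\|^2\ge\frac1{30}-\frac4{250}-(4\rho+2)\delta>0 .$$

The map $(x_i,y_i)\mapsto(\hat x_i,\xi_i)$ is nonexpansive, so by (18) the answers are also $\nu$-Lipschitz among themselves. They therefore extend to a $\nu$-Lipschitz map $G$ with $G(w^*)=w^*$.

The two signs give two problems that satisfy (2) and (H) and produce the same answers. In the original units, their solutions are at distance $2\sqrt\theta\,\rho\,a>a/8$ in $|||\cdot|||$.

Choose $N=2^{2dl}$ as large as possible subject to $a\ge16\varepsilon$. Then $N\simeq(\gamma M/\varepsilon)^{1/s}$, which is large when $\varepsilon/M$ is small. No output is within $\varepsilon$ of both solutions, so the method cannot have stopped. Its cost on these problems exceeds $KN/2$, which is the first assertion.

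For the second assertion take $J=0$, so that $\gamma'=1$ and $y^*=\bar y$. The trees used in Step 2 then do not depend on the answers, and they can be supplied in advance. □
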